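# Optimal Convergence Rates of Linear Distributed Positive Observers Over Bounded-degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how far the distributed positive observer of Li, Zhang, Tang and Li can be accelerated. We consider linear, diffusively coupled observers with identical graph-independent gains. Any memory and time variation are allowed, and only the estimates started from zero must stay nonnegative. The follower graphs are connected, bidirected, unweighted and of arbitrary size. They have degrees at most $\Delta\ge3$ and grounded Laplacian eigenvalues at least $\underline\lambda$, where $0<\underline\lambda<\min\{1,\Delta-2\sqrt{\Delta-1}\}$. Over fixed graphs, we find the supremum of the worst-case convergence exponent in closed form and approach it by finite-dimensional time-invariant observers. As $\underline\lambda\to0$, its ratio to the exponent of the memoryless observer with gain $1/\Delta$ tends to $\frac{\pi}{2}\cdot\frac{\Delta}{\Delta-2}$. Positivity therefore excludes the usual square-root acceleration in this class. Under arbitrary switching, the memoryless observer has the optimal exponent.

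## 1 Introduction

Distributed observers are a standard tool for leader-following consensus of heterogeneous agents. Each follower estimates the leader's state from its neighbors and passes the estimate to a local tracking controller. The speed of the observer limits both the speed of consensus and the growth rate of the leaders that can be followed.

For positive agents, the estimates should also be nonnegative. Li, Zhang, Tang and Li [1] achieved this with

$$w_i(k+1)=A_0w_i(k)+\mu A_0\sum_{j=0}^N a_{ij}(k)\big(w_j(k)-w_i(k)\big),\qquad w_i(0)=0,\tag{1}$$

where $w_0=x_0$ is the leader's state and the zero initialization is adapted from [2]. They take $\mu<1/(N+1)$. When degrees are at most $\Delta$, one may take $\mu=1/\Delta$. The convergence exponent is then about $\underline\lambda/\Delta$, where $\underline\lambda$ is a lower bound on the grounded Laplacian spectrum.

Without the sign constraint, one extra memory register raises the exponent on fixed graphs to about $\sqrt{2\underline\lambda/\Delta}$ [3–5]. Such schemes can produce negative values [6]. However, the controllers of [1] need nonnegativity only of the observer's output, and only from the zero initial state. This leaves room for signed gains and signed internal variables. We ask how much speed this freedom can buy.

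Our contributions concern the graphs and linear observers defined in Section 2.

- Over fixed graphs, no positive observer has exponent above an explicit constant $\gamma^*$. This constant is asymptotic to $\pi\underline\lambda/(2(\Delta-2))$ as $\underline\lambda\to0$.
- Finite-dimensional time-invariant positive observers with bounded overshoot approach $\gamma^*$. The asymptotic factor $\pi/2$ cannot be obtained if positivity is required from every nonnegative initial estimate.
- Under arbitrary switching, no observer in the class, positive or not, has a larger exponent than (1) with $\mu=1/\Delta$.

Section 2 formulates the problem, and Section 3 solves it. Section 4 discusses the initialization and earlier work. Section 5 gives numerical values, and Section 6 concludes.

## 2 Preliminary

Inequalities between vectors or matrices are entrywise. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm or its induced norm.

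### 2.1 Graph theory

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. We put $a_{ij}=1$ if $i$ receives information from $j\ne i$, and $a_{ij}=0$ otherwise. The follower subgraph is bidirected and connected, with Laplacian $L$. A follower is *pinned* if $a_{i0}=1$. Let $b=\mathrm{col}(a_{10},\dots,a_{N0})$ and $H=L+\mathrm{diag}(b)$, so that $H\mathbf 1=b$.

The following assumption is in force throughout.

**Assumption 1.** $\Delta\ge3$ is an integer, $d=\Delta-1$, and $0<\underline\lambda<\min\{1,\Delta-2\sqrt d\}$.

Let $\mathbb G$ consist of all such graphs, with any finite $N$, in which each follower has at most $\Delta$ neighbors, counting the leader, and $\lambda_{\min}(H)\ge\underline\lambda$. One always has $\lambda_{\min}(H)\le1$, with equality only if all followers are pinned. For $\Delta\ge5$, Assumption 1 thus covers every nontrivial $\underline\lambda$.

Put
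$$W=\Delta I-H,\qquad \Theta=\Delta-\underline\lambda,\qquad \theta_c=\max\{d,2\sqrt d\}.$$
Then $\theta_c<\Theta<\Delta$. Since $W$ is symmetric and nonnegative, the eigenvalue condition is equivalent to $\|W\|\le\Theta$. The spectrum of $H$ therefore lies in $J=[\underline\lambda,2\Delta-\underline\lambda]$.

### 2.2 Positive observer

The leader is $x_0(k+1)=A_0x_0(k)$, where $A_0\ge0$ has spectral radius $\rho_0>0$. An *observer* is a system

$$
\begin{aligned}
z_i(k+1)&=F_kz_i(k)+G_k\sum_{j=0}^Na_{ij}(k)\big(z_j(k)-z_i(k)\big),\\
w_i(k)&=C_kz_i(k),\qquad z_i(0)=E_0w_i(0),\qquad z_0(k)=E_kx_0(k),
\end{aligned}\tag{2}
$$

with $F_kE_k=E_{k+1}A_0$ and $C_kE_k=I$. These identities ensure that correct estimates remain correct. The matrices may have any signs and dimensions. They may depend on $k,A_0,\Delta,\underline\lambda$, but not on the follower or the graph.

The observer is *positive* if, on every fixed graph in $\mathbb G$, the conditions $w(0)=0$ and $x_0(0)\ge0$ imply $w(k)\ge0$ for all $k$.

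### 2.3 Problem formulation

The stacked errors $z_0-z_i$ evolve by $I\otimes F_k-H(k)\otimes G_k$. With $\tilde w_i=x_0-w_i$, we can thus write $\tilde w(k)=\Phi_k\tilde w(0)$. On a fixed graph, $\Phi_k$ acts on the mode of an eigenvalue $\lambda$ of $H$ as

$$\Pi_k(\lambda)=C_k(F_{k-1}-\lambda G_{k-1})\cdots(F_0-\lambda G_0)E_0,\qquad \Pi_k(0)=A_0^k.\tag{3}$$

The *exponent* of the observer is
$$\liminf_{k\to\infty}\,-\frac1k\log\Big(\rho_0^{-k}\sup_{\mathcal G\in\mathbb G}\|\Phi_k\|\Big).$$
The *switching exponent* is defined in the same way, with the supremum over all sequences of graphs in $\mathbb G$ on a common node set.

**Problem 1.** Find the suprema of the exponent and the switching exponent over all positive observers.

## 3 Main Result

We first define the optimal constant. Let $\ell=\frac12\log d$, and let $r=e^{-\gamma}$ be the larger root of $dr+1/r=\Theta$. Then $0<\gamma<\ell$. Let $\mathsf K$ be the complete elliptic integral of the first kind, and choose the modulus $\kappa\in(0,1)$ with $\mathsf K(\sqrt{1-\kappa^2})/\mathsf K(\kappa)=\pi/(2\ell)$. Define

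$$\sigma=\mathrm{sn}\big(\mathsf K(\kappa)\gamma/\ell,\kappa\big),\qquad
\gamma^*=\ell\,\sigma\,\frac{\mathsf K(\kappa\sigma)}{\mathsf K(\kappa)}.\tag{4}$$

This constant comes from a Dirichlet problem for the set
$$\Sigma=\{|\zeta|\le d^{-1/2}\}\cup[-r,r].$$

**Lemma 1.** There is a continuous function $h$ on the closed unit disc that equals $\gamma^*$ on $\Sigma$, vanishes on the unit circle, and is harmonic in between. Its inward normal derivative on the circle is at most $1$, and equals $1$ at $\zeta=1$. Moreover,
$$\gamma<\gamma^*<\frac\pi2\gamma,\qquad \gamma^*\sim\frac\pi2\gamma\sim\frac{\pi\underline\lambda}{2(\Delta-2)}\quad(\underline\lambda\to0).$$

*Proof.* Put $S(z)=\mathrm{sn}(\mathsf K(\kappa)z/\ell,\kappa)$ and $\Psi=(1-S^2)/(1-S^2/\sigma^2)$. The function $\Psi$ has period $i\pi$. In the strip $|\mathrm{Re}\,z|<\ell$ it has no zeros, and its poles are $\pm\gamma+i\pi\mathbb Z$. Slit the strip along $\pm[\gamma,\ell]+i\pi\mathbb Z$, and define there
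$$\varphi(z)=\int_0^z\sqrt{\Psi(t)}\,dt,\qquad\varphi'(0)=1.$$

On the imaginary axis $S^2\in[-\infty,0]$, so $0<\varphi'\le1$. Hence $\mathrm{Re}\,\varphi$ vanishes on that axis and has period $i\pi$. We have $\Psi<0$ on $(\gamma,\ell)$. We also have $\Psi\ge0$ on $\mathrm{Re}\,z=\ell$, where $S^2\ge1$. Thus $\mathrm{Re}\,\varphi$ is constant on the right slits and the right edge. Substituting $s=S(z)$ gives its value:
$$\varphi(\gamma)=\frac{\ell}{\mathsf K(\kappa)}\int_0^\sigma\frac{ds}{\sqrt{(1-s^2/\sigma^2)(1-\kappa^2s^2)}}=\gamma^*.$$
So $h(e^{-z})=\mathrm{Re}\,\varphi(z)$, extended by $\gamma^*$ on $\Sigma$, has the required properties.

Since $\Psi>1$ on $(0,\gamma)$, we get $\gamma^*>\gamma$. Also,
$$\gamma=\frac{\ell}{\mathsf K(\kappa)}\int_0^\sigma\frac{ds}{\sqrt{(1-s^2)(1-\kappa^2s^2)}}
>\frac{\ell\sigma}{\mathsf K(\kappa)}\sum_{n\ge0}\frac{(\kappa\sigma)^{2n}}{2n+1}\ge\frac2\pi\gamma^*.$$
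The last step uses the power series of $\mathsf K$ and $16^{-n}\binom{2n}{n}^2\le1/(2n+1)$. The asymptotics follow from $\mathsf K(0)=\pi/2$ and $\underline\lambda=(d-1)\gamma+O(\gamma^2)$. ∎

Next we construct the graphs on which an observer will be tested.

**Lemma 2.**

(a) For each $\theta\in(\theta_c,\Theta)$, there is a sequence of graphs in $\mathbb G$ such that $W$ is the adjacency matrix of a bipartite follower graph with degrees in $\{d,\Delta\}$, $\|W\|\to\theta$, and the unit Perron vectors satisfy $\|y\|_\infty\to0$.

(b) For each $D$, some graph in $\mathbb G$ has a pinned follower $o$ with no other pinned follower within distance $D$ in the follower graph, and
$$W\chi_0=\chi_1,\qquad W\chi_j=\chi_{j+1}+d\chi_{j-1}\quad(1\le j\le D).$$
Here $\chi_j$ is the indicator of the $d^j$ followers at distance $j$ from $o$.

(c) The eigenvalues of the matrices $H$ of graphs in $\mathbb G$ are dense in $J$.

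*Proof.* Consider any connected graph with degrees in $\{d,\Delta\}$ and adjacency norm at most $\Theta$. Pinning its vertices of degree $d$ gives a member of $\mathbb G$ whose matrix $W$ is that adjacency matrix.

Regular graphs of any degree $\Delta\geq3$ and arbitrarily large girth exist [7]. Passing to a bipartite double cover, take a $\Delta$-regular bipartite graph of girth greater than $2t+1$. By König's theorem it has a perfect matching.

Fix $\theta_1\in(\theta_c,\Theta)$. Suppose a spanning subgraph has adjacency matrix $A$ with $\|A\|\ge\theta_1$ and unit Perron vector $y$. Balls of radius $t$ are trees of degree at most $\Delta$, which have norm at most $2\sqrt d$. Therefore
$$\|A\|^ty_i=y^\top A^te_i\le(2\sqrt d)^t.$$
By the Rayleigh quotient, deleting one edge lowers the norm by at most
$$2\|y\|_\infty^2\le\delta_t:=2(2\sqrt d/\theta_1)^{2t}\longrightarrow0.$$

(a) Choose $\theta_1<\theta$ and delete the matching edges one by one. The norm falls from $\Delta$ to $d$, so it passes within $\delta_t$ of $\theta$. Take a component attaining that norm.

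(b) Take $t>D+1$ and a vertex $o$. Delete the matching edge at $o$, and all matching edges with no endpoint within distance $D$ of $o$ in the original graph. At most $C_D$ matching edges remain, with $C_D$ independent of $t$. Deleting these too would leave norm $d<\theta_1$. The present norm is therefore at most $\theta_1+C_D\delta_t$, which is below $\Theta$ for large $t$. Up to depth $D+1$, the component of $o$ is the rooted tree with $d$ children per vertex. This proves (b).

(c) We show that the eigenvalues of $W$ are dense in $[-\Theta,\Theta]$. Part (a) and bipartiteness cover $\theta_c\le|\theta|\le\Theta$. Cartesian products of $\lfloor d/2\rfloor$ long cycles, with a further factor $K_2$ when $d$ is odd, cover $|\theta|\le d$. Finally, in (b), the vector $x=\sum_{j=0}^De^{ij\phi}d^{-j/2}\chi_j$ has norm $\sqrt{D+1}$, while $\|(W-2\sqrt d\cos\phi\, I)x\|=O(1)$. This covers $|\theta|\le2\sqrt d$. ∎

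The next lemma is the obstruction to acceleration.

**Lemma 3.** Let $p_k$ be real polynomials of degree at most $k$, with $p_k(0)=1$ and $p_k(H)\mathbf 1\le\mathbf 1$ on every graph in $\mathbb G$. If $\max_J|p_k|\le e^{-ck}$ for infinitely many $k$, then $c\le\gamma^*$.

*Proof.* Assume $c>0$, fix such a $k$, and write $p_k(\lambda)=1-\lambda q(\lambda)$. The sign condition says that $q(H)b\ge0$. Expand
$$q(\Delta-\theta)=\sum_{j<k}c_jU_j(\theta),\qquad U_0=1,\quad U_1=\theta,\quad U_{j+1}=\theta U_j-dU_{j-1}.$$

Use Lemma 2(b) with $D=2k$. Then $U_j(W)\chi_0=\chi_j$ for $j<k$. A follower at depth $j<k$ is more than $k$ steps from every pinned follower other than $o$. Its entry of $q(H)b$ is thus $c_j$, and so $c_j\ge0$.

Put $\lambda(\zeta)=\Delta-d\zeta-1/\zeta$, $P(\zeta)=p_k(\lambda(\zeta))$ and $Q(\zeta)=q(\lambda(\zeta))$. Since
$$U_j(d\zeta+1/\zeta)=\sum_{a=0}^j(d\zeta)^{j-a}\zeta^{-a},\tag{5}$$
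the Laurent polynomial $Q$ has nonnegative coefficients. Hence $|Q(\zeta)|\le Q(|\zeta|)$.

Let $P_{\max}=\max_{|\zeta|=1}|P|\ge P(1)=1$, and let $\zeta_k=e^{1/k}$. We have $\lambda(\zeta_k)\le-1/k$, and $|\lambda(\zeta)|\le4\Delta$ on $|\zeta|=\zeta_k$. Circles of radius at least $1$ map to nested ellipses in the $\lambda$-plane. The maximum principle for $p_k$ gives

$$P_{\max}\le1+4\Delta Q(\zeta_k)\le4\Delta k\,P(\zeta_k).\tag{6}$$

Now $\lambda(\partial\Sigma)\subset J$. Apply the maximum principle between $\Sigma$ and the unit circle, and to $\zeta^{-k}P$ outside the circle. We obtain
$$\frac1k\log\frac{|P(\zeta)|}{P_{\max}}\le\psi(\zeta):=
\begin{cases}-(c/\gamma^*)h(\zeta),&r<|\zeta|\le1,\\ \log|\zeta|,&|\zeta|\ge1.\end{cases}$$

For $0<\delta<1-r$, (6) and the sub-mean inequality for $\log|P|$ yield
$$-\frac{\log(4\Delta k)}k\le\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\zeta_k+\delta e^{i\phi})\,d\phi.$$
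Let $k\to\infty$ along the given subsequence. By Lemma 1,
$$0\le\frac1{2\pi}\int_{-\pi}^{\pi}\psi(1+\delta e^{i\phi})\,d\phi=\frac\delta\pi\Big(1-\frac c{\gamma^*}\Big)+O(\delta^2).$$
Letting $\delta\to0$ proves the claim. ∎

We turn to the matching design. Its first ingredient is the recursion with momentum $1/d$,

$$d\,v(s+1)=Wv(s)+b-v(s-1),\qquad v(-1)=v(0)=0.\tag{7}$$

Despite the negative coefficient, its solution is nonnegative and nearly monotone.

**Lemma 4.** On every graph in $\mathbb G$, we have $0\le v(s)\le\frac32\mathbf 1$, and $v(s)\le2v(s')$ whenever $s\le s'$.

*Proof.* Give each follower $\Delta$ ports, one for each neighbor and the rest idle. For a port $e$ facing a follower, let $e^*$ be the opposite port. For an idle port, let $e^*=e$.

We define numbers $\xi_e(s)$, starting from $\xi_e(-1)=\xi_e(0)=0$. Write $\bar\xi_e$ for the average of $\xi$ over the other $d$ ports of the same follower. For $s\ge0$, put
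$$\xi_e(s+1)=\begin{cases}\big(\Delta-\bar\xi_e(s-1)\big)/d,&e\text{ faces the leader},\\ \bar\xi_{e^*}(s),&\text{otherwise}.\end{cases}$$

Let $v_i'(s)$ be the average over all ports of $i$. If $e^*$ belongs to follower $j$, then
$$d\,\xi_e(s+1)=\Delta v_j'(s)-\xi_{e^*}(s)=\Delta v_j'(s)-\bar\xi_e(s-1).$$
The number of idle ports of $i$ is $W_{ii}$. Summing over the ports of $i$ shows that $v'$ satisfies (7). Hence $v'=v$.

Define $\hat\xi$ in the same way, except that leader ports have value $1$ for all $s\ge1$. Its entries lie in $[0,1]$ and are nondecreasing in $s$. By induction,
$$(1-d^{-2})\hat\xi_e(s)\le\xi_e(s)\le(1+d^{-1})\hat\xi_e(s).$$
Indeed, averaging preserves these bounds, and the leader rule maps $[0,1+d^{-1}]$ into $[1-d^{-2},1+d^{-1}]$. The upper constant is at most $3/2$, and the ratio of the constants is $d/(d-1)\le2$. ∎

The second ingredient is an extrapolation polynomial that can be applied repeatedly without losing positivity.

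**Lemma 5.** For each $c\in(0,\gamma^*)$, there is a real polynomial $f$ of some degree $m\ge2$ such that

1. $f(1)=1$ and $\max_\Sigma|f|\le e^{-cm}$;
2. for each $n\ge1$, writing $f^n=\sum_sf_{n,s}\zeta^s$, there is an integer $s_n\le nm$ with $f_{n,s}\ge0$ for $s\ge s_n$ and $\sum_{s<s_n}|f_{n,s}|\le1/3$.

*Proof. Step 1: a Blaschke product that is small on $\Sigma$.* The function $h$ is superharmonic in the disc and vanishes on the circle. By the Riesz decomposition theorem [8],
$$h(\zeta)=\int\log\Big|\frac{1-\bar a\zeta}{\zeta-a}\Big|\,d\nu(a)$$
for a finite positive measure $\nu$ on $\Sigma$, symmetric under conjugation.

Fix $\tau\in(c/\gamma^*,1)$. Choose finite Blaschke products $B_k=\sum_sB_{k,s}\zeta^s$ with real coefficients and zeros in $\Sigma$, whose zero-counting measures divided by $k$ converge weakly to $\tau\nu$. Lower semicontinuity of the kernel and compactness of $\Sigma$ give

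$$\limsup_{k\to\infty}\frac1k\log\max_\Sigma|B_k|\le-\tau\gamma^*<-c.\tag{8}$$

On each circle $|\zeta|=R_1\in(1,1/r)$, we have $k^{-1}\log|B_k(\zeta)|\to\tau h(1/\bar\zeta)$ uniformly. By the normal derivative bound in Lemma 1, this limit is strictly below $\log R_1$ when $R_1$ is close to $1$. Cauchy's estimates show that
$$\eta_k:=\sum_{s>k}|B_{k,s}|$$
decays exponentially in $k$.

*Step 2: a multiple of $B_k$ that is close to $\zeta^k$.* Work in the Hardy space $\mathcal H^2$ with real Taylor coefficients. Let $\mathsf P_+$ and $\mathsf P_-$ project onto nonnegative and negative powers of $\zeta$ on the circle. Put
$$\Gamma x=B_k\,\mathsf P_-(\zeta^k\overline{B_k}\,x).$$
Only the coefficients $B_{k,s}$ with $s>k$ contribute to the projection, so $\|\Gamma\|\le\eta_k$. Moreover,
$$\zeta^kx-\Gamma x=B_k\mathsf P_+(\zeta^k\overline{B_k}\,x)\in B_k\mathcal H^2.$$
In particular, $\Gamma x\in\mathcal H^2$.

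For large $k$, the equation $x=1+\mathsf P_+(\zeta^{-k}\Gamma x)$ has a solution with $\|x\|\le2$, by contraction. Then $g_k:=\zeta^kx-\Gamma x$ equals $\zeta^k$ minus the terms of $\Gamma x$ of degree below $k$. The absolute values of these lower coefficients sum to at most $2\sqrt k\,\eta_k$. Since $g_k/B_k$ is analytic, the maximum principle gives $|g_k|\le2|B_k|$ in the disc for large $k$.

*Step 3: signs of the powers.* Let $l=\lceil\sqrt k\rceil$ and
$$Y_k(y)=y^kg_k(1/y)\sum_{j=0}^l\frac{y^j}{j!}.$$
Then $Y_k(0)=1$. Since $\eta_k$ decays exponentially, $Y_k\to e^y$ uniformly on some disc $|y|\le R$ with $1<R<2$. Fix $1<\beta<R_2<R$. For large $k$, $\Lambda=\log Y_k$ is analytic there, and
$$\epsilon_k:=\max_{|y|\le R_2}\big(|\Lambda'-1|+|\Lambda''|\big)\longrightarrow0.$$

Let $n\ge1$ and $1\le j\le\beta n$. For large $k$, independently of $n$ and $j$, there is $t\in(0,R_2)$ with $nt\Lambda'(t)=j$, and $nt^2\le4j$. Taylor's formula gives
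$$n\big(\Lambda(te^{i\phi})-\Lambda(t)\big)=j(e^{i\phi}-1)+\mathcal R(\phi),\qquad|\mathcal R(\phi)|\le4\epsilon_kj(1-\cos\phi).$$

Let $Y_{n,j}$ be the coefficient of $y^j$ in $Y_k^n$. By Cauchy's formula,
$$\frac{t^jY_{n,j}}{Y_k(t)^n}=\frac1{2\pi}\int_{-\pi}^\pi e^{j(e^{i\phi}-1-i\phi)}e^{\mathcal R(\phi)}\,d\phi.$$
Without $e^{\mathcal R}$, the right side equals $e^{-j}j^j/j!\ge1/(e\sqrt j)$. If $\epsilon_k\le1/8$, that factor changes the value by at most
$$\frac{2\epsilon_k}{\pi}\int_{-\pi}^\pi j(1-\cos\phi)e^{-j(1-\cos\phi)/2}\,d\phi\le\frac{C\epsilon_k}{\sqrt j},$$
where $C$ is absolute. Thus, for large $k$, we have $Y_{n,j}>0$ simultaneously for all $n\ge1$ and $0\le j\le\beta n$.

The remaining coefficients satisfy
$$\sum_{j>\beta n}\frac{|Y_{n,j}|}{Y_k(1)^n}\le\frac\beta{\beta-1}\left(\frac{\max_{|y|=\beta}|Y_k|}{Y_k(1)\beta^\beta}\right)^n.$$
The quantity in parentheses tends to $e^{\beta-1}\beta^{-\beta}<1$. For fixed large $k$, the sum is therefore at most $1/3$ for all $n\ge n_1$, for some $n_1$.

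Finally, put $g(\zeta)=\zeta^{k+l}Y_k(1/\zeta)/Y_k(1)$. This polynomial has degree $k+l$, and $g(1)=1$. In the disc, $|g|\le2e|B_k|/Y_k(1)$. By (8), $\max_\Sigma|g|\le e^{-c(k+l)}$ for large $k$. The polynomial $f=g^{n_1}$ has both required properties. ∎

The error of (7) evolves on the mode $\lambda$ by
$$M(\lambda)=\begin{bmatrix}(\Delta-\lambda)/d&-1/d\\1&0\end{bmatrix}.$$
Our observer applies $f(M)$ once every $m$ steps. A pipeline makes it time-invariant.

---

**Algorithm 1: Accelerated distributed positive observer**

**Parameters.** Choose $c\in(0,\gamma^*)$ and $f$ from Lemma 5. Expand $f(M(\lambda))=\sum_{j=0}^mT_j\lambda^j$.

**Initialization.** Set $\alpha_i^l(0)=\mathbf 1_2\otimes w_i(0)$ for $0\le l<m$, and $\beta_i^l(0)=0$ for $1\le l<m$. The corresponding leader values are $\mathbf 1_2\otimes x_0(k)$ and $0$ at all times.

**Update.** Read both $\beta^0$ and $\alpha^m$ as $\alpha^0$, and write $[\beta]_i=\sum_{j=0}^Na_{ij}(\beta_i-\beta_j)$. Then
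$$
\begin{aligned}
\beta_i^{l+1}(k+1)&=(I_2\otimes A_0)[\beta^l(k)]_i,&&0\le l\le m-2,\\
\alpha_i^1(k+1)&=(T_0\otimes A_0)\alpha_i^0(k)+(T_1\otimes A_0)[\beta^0(k)]_i,\\
\alpha_i^{l+1}(k+1)&=(I_2\otimes A_0)\alpha_i^l(k)+(T_{l+1}\otimes A_0)[\beta^l(k)]_i,&&1\le l\le m-1.
\end{aligned}
$$

**Result.** The estimate $w_i(k)$ is the first block of $\alpha_i^0(k)$.

---

We can now solve Problem 1 for fixed graphs.

**Theorem 1.** Under Assumption 1, the supremum of the exponents of positive observers of the form (2) is $\gamma^*$. More precisely:

1. Every positive observer satisfies
$$\liminf_{k\to\infty}\Big(\sup_{\mathcal G\in\mathbb G}\|\Phi_k\|\Big)^{1/k}\ge\rho_0e^{-\gamma^*}.$$
2. For each $c\in(0,\gamma^*)$, Algorithm 1 has exponent at least $c$. On every fixed graph in $\mathbb G$, it gives $0\le w_i(k)\le\frac52x_0(k)$ whenever $w(0)=0$ and $x_0(0)\ge0$.

*Proof.* For the first part, let $u\ge0$ be a unit vector with $A_0u=\rho_0u$. Put $p_k(\lambda)=\rho_0^{-k}u^\top\Pi_k(\lambda)u$. By (3), this has degree at most $k$ and $p_k(0)=1$. For $x_0(0)=u$ and $w(0)=0$,
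$$0\le(I\otimes u^\top)w(k)=\rho_0^k\big(\mathbf 1-p_k(H)\mathbf 1\big).$$
Lemma 2(c) gives $\sup_{\mathcal G}\|\Phi_k\|\ge\rho_0^k\max_J|p_k|$. The claim follows from Lemma 3.

For the second part, $M(0)\mathbf 1_2=\mathbf 1_2$ implies $T_0\mathbf 1_2=\mathbf 1_2$. Thus Algorithm 1 has the form (2). In error coordinates, $[\cdot]$ acts on each mode as multiplication by $\lambda$. One passage through the pipeline multiplies the error by $f(M(\lambda))\otimes A_0^m$. Values that start inside the pipeline receive no correction before reaching $\alpha^0$, because their $\beta$ registers are zero. Hence
$$\Pi_k(\lambda)=\big(e_1^\top f(M(\lambda))^n\mathbf 1_2\big)A_0^k,\qquad n=\lfloor k/m\rfloor.$$

For $\lambda\in J$, the eigenvalues of $M(\lambda)$ solve $d\zeta+1/\zeta=\Delta-\lambda$ and lie in $\Sigma$. Schur triangularization of the bounded $2\times2$ matrices $f(M(\lambda))$ gives
$$\|f(M(\lambda))^n\|\le C(n+1)e^{-cmn}\qquad(\lambda\in J).$$
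Since $\|A_0^k\|^{1/k}\to\rho_0$, the exponent is at least $c$.

From the zero initial estimate, $w_i(k)=0$ for $n=0$. For $n\ge1$,
$$w_i(k)=\Big(\sum_sf_{n,s}v_i(s)\Big)x_0(k).$$
Let $V=\inf_{s\ge s_n}v_i(s)\ge0$. Lemma 4 gives $v_i(s)\le2V$ for $s<s_n$. By Lemma 5, the sum is at least $\frac23V-\frac13(2V)=0$. It is at most $\frac32\sum_s|f_{n,s}|\le\frac32\cdot\frac53=\frac52$. ∎

Under the arbitrary switching allowed in [1], even this improvement disappears.

**Theorem 2.** Under Assumption 1, every observer of the form (2), positive or not, satisfies
$$\sup\|\Phi_k\|\ge\rho_0^k(1-\underline\lambda/\Delta)^k\qquad(k\ge0),$$
where the supremum is over switching sequences in $\mathbb G$. Observer (1) with $\mu=1/\Delta$ remains positive under switching and has the optimal switching exponent $-\log(1-\underline\lambda/\Delta)$.

*Proof.* Fix $\theta\in(\theta_c,\Theta)$ and take a graph from Lemma 2(a), with unit Perron vector $y$. Its minimum degree is at least two, so some edge $e$ lies on a cycle. Write $W=A'+A_e$, where $A_e$ is the adjacency matrix of that edge. Consider the double covers
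$$W_+=\begin{bmatrix}A'&A_e\\A_e&A'\end{bmatrix},\qquad W_-=\begin{bmatrix}A_e&A'\\A'&A_e\end{bmatrix}.$$

The cycle has even length, so in each cover it changes sheet an odd number of times. Both covers are therefore connected. They have the same degrees and norm as $W$, so they define graphs in $\mathbb G$. For $\hat y=\mathrm{col}(y,-y)/\sqrt2$, we have $\|W_\pm\hat y\mp\theta\hat y\|\to0$ along the sequence of Lemma 2(a).

With $u$ as in the preceding proof, define
$$p(\lambda_0,\dots,\lambda_{k-1})=u^\top C_k(F_{k-1}-\lambda_{k-1}G_{k-1})\cdots(F_0-\lambda_0G_0)E_0u.$$
Switch between the two covers and test $\Phi_k$ on $\hat y\otimes u$. In the limit, $\sup\|\Phi_k\|$ is at least the maximum of $|p|$ on $\{\Delta-\theta,\Delta+\theta\}^k$.

The function $p$ is affine in each variable, and $p(0)=\rho_0^k$. Every affine function $a$ satisfies $|a(0)|\le(\Delta/\theta)\max|a(\Delta\pm\theta)|$. Applying this $k$ times and letting $\theta\to\Theta$ proves the bound.

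For $\mu=1/\Delta$, the system matrix of (1) is $(W(k)/\Delta)\otimes A_0\ge0$, and its input is nonnegative. Also $\|\Phi_k\|\le(\Theta/\Delta)^k\|A_0^k\|$. ∎

## 4 Discussion

### 4.1 The role of the zero initialization

Observer (1) stays nonnegative from every nonnegative initial estimate, so it does not exploit the zero start. Any observer with exponent above $\gamma$ must give up that stronger property.

**Proposition 1.** Suppose an observer (2) keeps $w(k)\ge0$ for all $w(0)\ge0$ and $x_0(0)\ge0$, on every fixed graph in $\mathbb G$. Then its exponent is at most $\gamma$.

*Proof.* Taking $x_0(0)=0$ shows that $\Phi_k\ge0$. Hence $p_k(H)\ge0$, with $p_k$ as in Theorem 1. Apply $p_k(H)$ to $\chi_0$ in Lemma 2(b) and use (5). It follows that $p_k(\lambda(\zeta))$ has nonnegative Laurent coefficients. They sum to $1$ and have indices at most $k$. Evaluation at $\zeta=r$ gives $p_k(\underline\lambda)\ge r^k$, and Lemma 2(c) finishes the proof. ∎

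Our exponent is uniform over graphs and initial errors, as is the Lyapunov estimate in [1]. For time-invariant observers, the same asymptotic obstruction appears on individual zero-start trajectories. Define $\gamma_c\in(0,\ell]$ by $de^{-\gamma_c}+e^{\gamma_c}=\theta_c$. It depends only on $\Delta$.

**Proposition 2.** Let $A_0=1$ and $2\gamma<\gamma_c$. Suppose a finite-dimensional time-invariant positive observer, started from $w(0)=0$ with $x_0=1$, satisfies $\limsup_k\|\tilde w(k)\|^{1/k}\le e^{-c}$ on each fixed graph in $\mathbb G$. Then
$$c\le\frac\pi2\,\frac{\gamma}{1-2\gamma/\gamma_c}.$$

*Proof.* Assume $c>0$. A Perron vector is not orthogonal to $\mathbf 1$. By Lemma 2(a), $\limsup_k|p_k(\lambda)|^{1/k}\le e^{-c}$ on a dense subset of $J'=[\underline\lambda,\Delta-\theta_c]$.

Write the rational function $\sum_kp_k(\lambda)s^k$ in lowest terms. Its denominator $\mathcal D(s,\lambda)$ divides $\det(I-s(F-\lambda G))$, so we may take $\mathcal D(0,\lambda)=1$. Cancellation in $s$ occurs for only finitely many $\lambda$. Thus $\mathcal D(\cdot,\lambda)$ has no zero in $|s|<e^c$ for a dense set of $\lambda\in J'$. By Hurwitz's theorem this holds on all of $J'$. Cauchy's estimates give $\max_{J'}|p_k|\le e^{-c'k}$ for every $c'\in(0,c)$ and all large $k$.

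Repeat the proof of Lemma 3 in the half-disc $|z|<\gamma_c$, $\mathrm{Re}\,z>0$, with $\zeta=e^{-z}$. There $|P|\le P_{\max}$, by the maximum principle for $p_k$. Replace $h/\gamma^*$ by
$$\omega(z)=\frac2\pi\mathrm{Re}\arcsin\frac z\gamma-\frac4\pi\mathrm{Re}\arctan\frac z{\gamma_c}.$$
This function is bounded and harmonic off $[\gamma,\gamma_c]$. It is at most $1$ on that slit, nonpositive on the arc, and zero on the diameter. Hence $\log(|P|/P_{\max})\le-c'k\omega$. The sub-mean argument now gives
$$c'\Big(\frac2{\pi\gamma}-\frac4{\pi\gamma_c}\Big)\le1.$$
Let $c'\to c$. ∎

### 4.2 Relationships with existing results

The two consensus theorems of [1] use only that $w_i(k)\ge0$ and $\tilde w_i(k)\to0$. Keep their follower assumptions, regulator equations and local gains. Algorithm 1 can then replace (1) on every fixed graph in $\mathbb G$, and marginal stability of the leader can be relaxed to $\rho_0<e^{\gamma^*}$. If $\rho_0>e^{\gamma^*}$, no positive observer (2) converges uniformly on $\mathbb G$.

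Without positivity, the optimal exponent for the interval $J$ is the Chebyshev value $\mathrm{arcosh}(\Delta/\Theta)$ [3], and one memory register suffices [4, 5]. Akbari et al. [6] avoid negative values in second-order diffusion by requiring enough initial load, which a zero start does not provide. Recent work on positive observers [9] and on limits of monotone tracking [10] concerns a single plant.

The closest extremal problem we know is that of Barré, Taylor and d'Aspremont [11]. They constrain the $\ell_1$ norm of a polynomial's coefficients, and obtain upper bounds together with exact values in some ranges. Here the constraint is the sign of a network response, and the optimal exponential rate is determined exactly.

Several ingredients come from earlier work.

- The polynomials $U_j$ and the factor $\Delta/(\Delta-2)$ belong to the theory of non-backtracking walks [12]. Berthier, Bach and Gaillard [13] analyze the related message-passing gossip on regular graphs. Lemma 4 supplies the sign and monotonicity bounds needed with pinned and irregular nodes.
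- Tuning an eigenvalue by small changes to a graph with delocalized eigenvectors follows an idea of Alon and Wei [14].
- The use of Blaschke products in Step 1 of Lemma 5 is classical [15]. The inequality $|Q(\zeta)|\le Q(|\zeta|)$ and saddle-point proofs of coefficient positivity are central in [16, 17].
- Kovalev et al. [18] showed that arbitrary switching prevents square-root acceleration in decentralized optimization. Theorem 2 is an exact counterpart for the present observers.

Our bounds rely on one design serving networks of every size. The test graphs for horizon $k$ have at least exponentially many nodes in $k$. Nonlinear rules and gains tailored to a follower, a graph or a known $N$ are not covered. We also do not bound the order $m$, or claim that a finite-dimensional observer attains $\gamma^*$ itself.

## 5 Numerical Example

Let $\Delta=3$. Then $\kappa^2\approx10^{-5}$, so (4) is very close to $\ell\sin(\pi\gamma/(2\ell))$. The following exponents are evaluated from the formulas above.

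| $\underline\lambda$ | Observer (1), $\mu=1/3$ | Recursion (7), $\gamma$ | Positive optimum, $\gamma^*$ | No sign constraint |
|---|---|---|---|---|
| 0.1 | 0.0339 | 0.122 | 0.182 | 0.262 |
| 0.01 | 0.00334 | 0.0102 | 0.0159 | 0.0818 |
| 0.001 | 0.000333 | 0.00100 | 0.00157 | 0.0258 |

The possible improvement over (1) tends to $3\pi/2\approx4.71$ under positivity. Without positivity it grows without bound.

To see how ordinary momentum fails, consider
$$v(s+1)=a\big(Wv(s)+b\big)-\beta v(s-1),\qquad a=(1+\beta)/\Delta,$$
started from zero on a sufficiently deep graph from Lemma 2(b). At depth $j$ and time $j+3$, the estimate is
$$a^{j+1}\big(1+(j+1)(da^2-\beta)\big).$$
For every $\beta\in(1/d,1)$, this is negative when $j$ is large. With $\underline\lambda=0.1$, the unconstrained optimal momentum $\beta\approx0.592$ gives a negative estimate at depth $34$.

## 6 Conclusion

We have determined the best worst-case exponents of linear, diffusively coupled positive observers with graph-independent gains on $\mathbb G$. Under arbitrary switching, the observer of [1] is optimal once its gain is set to $1/\Delta$. Over fixed graphs, memory and the zero initialization improve its exponent by a factor tending to $\pi\Delta/(2(\Delta-2))$ as $\underline\lambda\to0$, and no larger improvement is possible. The best exponent at a prescribed observer order is left open.
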